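# Solving Parametric Families of High-Dimensional Heat Equations with Arbitrary Initial Conditions via Deep Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the deep learning method of Berner, Dablander, and Grohs for heat equations parametrized by a $d\times d$ diffusion coefficient. Known guarantees against the curse of dimensionality restrict the initial condition, typically by assuming that it is close to a small neural network. We prove that boundedness is enough. Away from the initial time, empirical risk minimization over one fixed class of ReLU networks learns the parametric solution map of every bounded measurable initial condition. The network size and sample size needed for mean squared error $\varepsilon$ are polynomial in $d$ and $1/\varepsilon$. Unless $\varepsilon$ is exponentially small in $d$, $\operatorname{poly}(d)\,\varepsilon^{-3-\eta}$ samples suffice for every $\eta>0$, and no estimator achieves an exponent below $3$. We also determine the optimal exponent for time intervals starting at $d^{-\alpha}$ and show that polynomial bounds fail from $\alpha=1$ on. Finally, we prove that stochastic gradient descent solves the problem at polynomial cost.

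## 1 Introduction

Consider the family of Kolmogorov partial differential equations (PDEs)

$$
\tfrac{\partial u_\gamma}{\partial t}=\tfrac12\operatorname{Trace}\big(\gamma\gamma^*\nabla_x^2u_\gamma\big),\qquad u_\gamma(x,0)=\varphi(x),\qquad x\in\mathbb R^d, \tag{1}
$$

indexed by a matrix $\gamma\in\mathbb R^{d\times d}$. Its *parametric solution map* is

$$
\bar u(\gamma,x,t):=u_\gamma(x,t)=\mathbb E\big[\varphi(x+\sqrt t\,\gamma N)\big],\qquad N\sim\mathcal N(0,I_d). \tag{2}
$$

If $\varphi$ is only bounded and Borel measurable, we take (2) as the definition.

Berner, Dablander, and Grohs [3] proposed to learn $\bar u$ with a single neural network from simulated data. Their generalization theorem [3, Theorem 4] concerns scalar diffusivities and the initial condition $\varphi(x)=e^{-\|x\|^2}$. It shows that empirical risk minimization (ERM) reaches mean squared error $\varepsilon$ from $(d/\varepsilon)^2\operatorname{polylog}(d/\varepsilon)$ samples. The proof emulates the explicit formula for $\bar u$. For matrix-valued $\gamma$ they prove an approximation result when $\varphi(x)=\|x\|^2$. They leave open whether stochastic gradient descent (SGD) avoids the curse of dimensionality.

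In this work we ask which initial conditions admit such a theorem. For the matrix-valued family, and outside a thin initial layer, all bounded ones do. This includes initial conditions that no network of polynomial size can approximate.

### 1.1 Kolmogorov PDEs and Deep Learning: Related Work

The regression formulation goes back to Beck et al. [2]. Polynomial sample bounds for ERM were proved for affine coefficients in [4] and extended to unbounded initial conditions in [20]. These works, like the approximation theory in [14], assume that networks approximate $\varphi$ without the curse of dimensionality. The results in [10] assume that $\varphi$ is a Barron function. The error analysis in [7] covers general $C^2$ solutions of the heat equation, but its rate $2/(d+5)$ in the network width deteriorates with $d$.

Parabolic smoothing has been exploited before. Gonon and Schwab [15] obtain exponential expression rates whose constants may grow exponentially in $d$, and dimension-robust rates under additional conditions. Closest to our work is the full error analysis of Gonon [13] for random feature networks, which includes SGD. It treats a single sufficiently non-degenerate model at a fixed time. Its approximation bound is proportional to the $L^1(\mathbb R^d)$ norm of the initial condition, so it does not cover general bounded functions. In learning theory, Gaussian smoothing of an arbitrary bounded function leads to the quasi-polynomial complexity $d^{O(\log(1/\varepsilon))}$, see [9, Proposition 4.1].

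### 1.2 Novel Contribution

To our knowledge, we give the first bounds for this problem that are polynomial in both $d$ and $1/\varepsilon$ and hold uniformly over all initial conditions with $|\varphi|\le1$. They cover approximation, generalization, and optimization. For ERM we identify the optimal exponent of $1/\varepsilon$.

Our setting differs from that of [3, Theorem 4] in two respects. We use the matrix-valued family of [3, Section 3.3], and we omit times below $t_0d^{-\alpha}$ for some $\alpha<1$. We prove that polynomial bounds for arbitrary initial conditions become impossible if either change is undone. In the original setting of [3, Theorem 4], we reduce the sample size to $(d/\varepsilon)\operatorname{polylog}(d/\varepsilon)$ and obtain a polynomial bound for SGD.

## 2 Algorithm

Fix $a<b$, $v<w$, $0<t_0<T$, and $\alpha\in[0,1)$. Put $t_d:=t_0d^{-\alpha}$. The predictor and target variables are

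$$
\Lambda=(\Gamma,X,\mathcal T)\sim\mathcal U\big([a,b]^{d\times d}\times[v,w]^d\times[t_d,T]\big),\qquad Y=\varphi(X+\sqrt{\mathcal T}\,\Gamma N),
$$

with $N$ independent of $\Lambda$. Thus $\mathbb E[Y\mid\Lambda]=\bar u(\Lambda)$. No ellipticity is assumed. The learner sees only i.i.d. copies $(\Lambda_i,Y_i)_{i=1}^s$. As in [3], the error is the squared $L^2$ distance divided by the volume,

$$
\mathcal E(\Phi):=\mathbb E\big[(\Phi(\Lambda)-\bar u(\Lambda))^2\big].
$$

**Empirical risk minimization.** Let $\operatorname{clip}$ be the projection onto $[-1,1]$. For $J\in\mathbb N$ and a constant $C_1$, the space $\mathcal H_{\varepsilon,d}$ consists of the functions

$$
\operatorname{clip}(\Phi_1+\dots+\Phi_J).
$$

Each $\Phi_j$ is a fully connected ReLU network with $\lceil C_1\log^2(d/\varepsilon)\rceil$ hidden layers of $\lceil C_1d\rceil$ neurons and parameters bounded by $C_1$. An empirical risk minimizer minimizes $\frac1s\sum_i(\Phi(\Lambda_i)-Y_i)^2$ over this space.

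**Stochastic gradient descent.** Let $z(\lambda)$ be the vector $(\lambda,1)$ divided by its maximal norm on the domain, and consider

$$
\Psi(\lambda)=m^{-1/2}\sum_{j=1}^m\mathbf a_j\,\langle\mathbf w_j,z(\lambda)\rangle_+ . \tag{3}
$$

Initially $\mathbf a_j=0$, and the $\mathbf w_j$ are i.i.d. unit vectors. Step $k$ updates all parameters by a gradient step of size $h$ on $\frac12(\Psi(\Lambda_k)-Y_k)^2$. Let $\Psi_k$ be the network before this step. The output $\hat\Psi$ is chosen uniformly from $\Psi_1,\dots,\Psi_s$.

## 3 Theoretical Guarantees

Throughout, $d\in\mathbb N$, $\varepsilon,\rho\in(0,1/2)$, and $\varphi:\mathbb R^d\to[-1,1]$ is an arbitrary Borel function. We fix $\eta\in(0,1]$ and set

$$
q:=\max\Big\{2,\frac1{1-\alpha}\Big\}.
$$

Constants depend only on $a,b,v,w,t_0,T,\alpha,\eta$. In particular, the hypothesis space does not depend on $\varphi$. All proofs are in the appendix.

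**Theorem 1 (Approximation).** *There is a constant $C_1$ such that, for*

$$
J=\lceil C_1d^{C_1}\varepsilon^{-p}\rceil,\qquad 
p=\begin{cases}q+\eta,&\varepsilon\ge e^{-d/C_1},\\ C_1,&\text{otherwise,}\end{cases}
$$

*the space $\mathcal H_{\varepsilon,d}$ contains a network $\Phi^*$ with $\mathcal E(\Phi^*)\le\varepsilon/8$.*

The reason is that two independent noise vectors $N,N'$ are nearly orthogonal. As functions of the random pair $(\Gamma,X)$, corresponding coordinates of $X+\sqrt t\,\Gamma N$ and $X+\sqrt t\,\Gamma N'$ have correlation of order $d^{-1/2}+(td)^{-1}$. Interactions of $n$ coordinates in $\varphi$ therefore contribute about $d^{-n/q}$ to the mean square of $\bar u$. At accuracy $\varepsilon$, only about $d^n\approx\varepsilon^{-q}$ sets of coordinates matter.

**Theorem 2 (Generalization).** *Let $\mathcal H_{\varepsilon,d}$ be as in Theorem 1. There is a constant $C_2$ such that, if*

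$$
s\ge C_2\,\varepsilon^{-1}\big(Jd^3\log^5(d/\varepsilon)+\log(1/\rho)\big),
$$

*then every measurable empirical risk minimizer $\hat\Phi$ satisfies $\mathbb P[\mathcal E(\hat\Phi)\le\varepsilon]\ge1-\rho$.*

The sample size is thus always polynomial. For $\varepsilon\ge e^{-d/C_1}$ its exponent is arbitrarily close to $q+1$, which equals $3$ when $\alpha\le1/2$. If the data are drawn on all of $[0,T]$, the same proof gives error $\varepsilon+Cd^{-\alpha}$ there. The next theorem shows that the exponent is optimal and that the initial layer is a real obstruction.

**Theorem 3 (Optimality).** *Suppose that a possibly randomized estimator uses $s\le Cd^C\varepsilon^{-p}$ samples and achieves $\mathcal E\le\varepsilon$ with probability at least $1/2$, for all $d$, all $\varphi$, and all $\varepsilon\ge e^{-d/C}$. Then $p\ge q+1$.*

*No such estimator exists, for any $p$, in either of the following cases:*

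1. *The time interval is $[t',T]$ with $0\le t'\le t_0/d$.*
2. *The matrices are $\gamma I_d$, with $\gamma$ uniform on $[a,b]$.*

We next include the optimization error.

**Theorem 4 (Optimization).** *There are $m,s\le(d/\varepsilon)^C$ and an explicit law for the initial weights $\mathbf w_j$, all independent of $\varphi$, such that SGD on (3) with $h=\varepsilon/40$ satisfies $\mathbb E[\mathcal E(\hat\Psi)]\le\varepsilon$.*

Sampling the initial weights requires only uniform and Gaussian random variables. The analysis takes place in the regime of wide networks, and we do not claim an optimal exponent for SGD.

Theorems 1, 2, and 4 extend to $|\varphi(x)|\le kd^k(1+\|x\|)^k$ with fixed $k$, which includes the paraboloid. Indeed, every fixed moment of $Y$ is then polynomial in $d$. Hence some $B\le Cd^C\varepsilon^{-\eta}$ satisfies $\mathbb E(Y-B\operatorname{clip}(Y/B))^2\le\varepsilon/4$. Learn from the labels $\operatorname{clip}(Y_i/B)$ with accuracy $\varepsilon/(4B^2)$ and multiply the result by $B$. This changes the exponents of $1/\varepsilon$ by $O(\eta)$.

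Finally, we return to the example of [3]. The first assertion below is elementary. It combines a standard fast-rate inequality with the observation that this particular solution has exponentially small mean square.

**Theorem 5 (Gaussian Initial Condition).** *Let $\varphi(x)=e^{-\|x\|^2}$, let the diffusivity be scalar, and let $\Lambda$ be uniform on $[a,b]\times[v,w]^d\times[0,T]$. There is a space of clipped ReLU networks with $\operatorname{polylog}(d/\varepsilon)$ layers, $O(d)$ neurons per layer, and bounded parameters for which the conclusion of Theorem 2 holds whenever*

$$
s\ge\varepsilon^{-1}\big(d\operatorname{polylog}(d/\varepsilon)+C\log(1/\rho)\big).
$$

*The conclusion of Theorem 4 also holds in this setting.*

## 4 Conclusion

For heat equations with a matrix parameter, the initial condition need not have any structure for the solution map to be learnable at polynomial cost. Our guarantees are averages over the parameter. They also use that the box $[a,b]$ is fixed, so that each coordinate diffuses with variance of order $td$. We have not optimized the powers of $d$. The optimal exponent for exponentially small $\varepsilon$ and the case of state-dependent coefficients remain open.

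## Broader Impact

This work is theoretical. In applications, a small mean squared error should not be read as a guarantee for a particular diffusion matrix or for very short times.

## A Appendix

The constants $c,C>0$ may change from line to line. A quantity is *polynomially bounded* if it is at most $(d/\varepsilon)^C$. We write $G$ for a standard normal variable or vector, $\mathbf 1=(1,\dots,1)^*$, and $B_r$ for the centered Euclidean ball of radius $r$. We regard $\mathbb R^I$ as a coordinate subspace of $\mathbb R^d$.

### A.1 The Solution Map at a Fixed Time

Fix $t\in[t_d,T]$. All bounds in this section are uniform in $t$. With $\varsigma=(b-a)/\sqrt{12}$, write

$$
\Gamma=\tfrac{a+b}2\mathbf 1\mathbf 1^*+\varsigma Z,\qquad X=\tfrac{v+w}2\mathbf 1+\varsigma\sqrt t\,U .
$$

The entries of $Z$ are uniform on $[-\sqrt3,\sqrt3]$. Those of $U$ are uniform on an interval $[-\kappa,\kappa]$. Since $\alpha\le1-1/q$,

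$$
c\le\kappa^2\le Cd^{1-1/q}. \tag{4}
$$

Set $S_N:=U+ZN$. Then $\bar u(\Gamma,X,t)=\mathbb E_Nf_N(S_N)$, where

$$
f_N(y):=\varphi\big(\tfrac{v+w}2\mathbf 1+\tfrac{a+b}2\sqrt t\,\langle\mathbf 1,N\rangle\mathbf 1+\varsigma\sqrt t\,y\big). \tag{5}
$$

We write $\|\cdot\|_2$ for the $L^2$ norm with respect to $(U,Z)$, and $S_{N,I}$ for the coordinates of $S_N$ in $I$.

**Definition A.1 (Axial Families).** A jointly measurable family of functions $(f_N)_{N\in\mathbb R^d}$ is *axial* if $f_{ON}=f_N$ for every orthogonal matrix $O$ with $O\mathbf 1=\mathbf 1$.

The family (5) is axial.

Let $M(\zeta)=\sinh(\sqrt3\zeta)/(\sqrt3\zeta)$ be the moment generating function of $Z_{11}$. For real $\theta,\tau$,

$$
M(\theta)\le e^{\theta^2/2},\qquad 
|M(\theta+i\tau)|^2\le\frac{\theta^2e^{\theta^2}+\tau^2/(1+\tau^2)}{\theta^2+\tau^2}\le\frac{e^{3\theta^2/2}}{1+\tau^2}. \tag{6}
$$

The first inequality follows from the power series. The second uses $|\sinh(r+iu)|^2=\sinh^2r+\sin^2u$ and $\sin^2u\le u^2/(1+u^2/3)$. The third uses $1+ye^y\le e^{3y/2}$ for $y\ge0$.

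First we need a weighted version of the $\chi^2$ central limit theorem of [5]. For uniform summands it has a short proof.

**Lemma A.1 (Normal Approximation).** *Let $k\in\{1,2\}$ and $0<\beta\le1/12$. Suppose $z_1,\dots,z_d\in\mathbb R^k$ satisfy $\|z_j\|^2\le\beta$ and $\|\sum_jz_jz_j^*-I_k\|_{\rm op}\le\beta$. Put $W=\sum_jZ_{1j}z_j$. Then every bounded Borel function $g$ satisfies*

$$
|\mathbb Eg(W)-\mathbb Eg(G)|\le C\beta\,(\mathbb Eg(G)^2)^{1/2}.
$$

*Proof.* Let $p_W$ and $\phi$ be the densities of $W$ and $G$. By Cauchy–Schwarz, it suffices to bound $\int(p_W-\phi)^2/\phi$ by $C\beta^2$. For $\zeta=\theta+i\tau\in\mathbb C^k$, put $\Pi(\zeta)=\prod_jM(\zeta\cdot z_j)$, where the dot product is bilinear. Plancherel's theorem in $\tau$, followed by a Gaussian integral in $\theta$, gives

$$
\int\frac{(p_W-\phi)^2}{\phi}=\pi^{-k}\iint\big|\Pi(\zeta)-e^{\zeta\cdot\zeta/2}\big|^2e^{-2\|\theta\|^2}\,d\theta\,d\tau .
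$$

Suppose $\|\zeta\|\le\beta^{-1/4}$. Then $|\zeta\cdot z_j|\le1$, and $\log M(y)=y^2/2+O(|y|^4)$ on the unit disc. Hence

$$
\Pi(\zeta)=e^{\zeta\cdot\zeta/2}\big(1+O(\beta(1+\|\zeta\|^4))\big).
$$

The integrand is at most $C\beta^2(1+\|\zeta\|^8)e^{-\|\zeta\|^2}$, so this region contributes at most $C\beta^2$.

For arbitrary $\tau$, concavity of the logarithm yields

$$
\sum_j\log\big(1+(\tau\cdot z_j)^2\big)\ge\tfrac1{2\beta}\log(1+\beta\|\tau\|^2)\ge6\log(1+\|\tau\|^2/12).
$$

Thus (6) gives $|\Pi(\zeta)|^2e^{-2\|\theta\|^2}\le e^{-\|\theta\|^2/4}(1+\|\tau\|^2/12)^{-6}$. This bound and $e^{-\|\zeta\|^2}$ are both integrable against $\|\zeta\|^8$. On the remaining region we have $1\le\beta^2\|\zeta\|^8$, so it also contributes at most $C\beta^2$. ∎

Next we discard interactions of many coordinates. Comparing two independent random projections is a classical device [8], and related contraction estimates for the spherical Radon transform appear in [16].

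**Lemma A.2 (Reduction to Few Coordinates).** *Let $1\le n\le d$, $H=\sum_{k\le n}2^k\binom dk$, and $\max\{1,\log d\}\le L\le cd$, with $c$ sufficiently small. For every axial family $f_N:\mathbb R^d\to[-1,1]$ there are axial families $g_{N,I}:\mathbb R^I\to[-H,H]$, $|I|=n$, such that*

$$
\Big\|\mathbb E_Nf_N(S_N)-\sum_{|I|=n}\mathbb E_Ng_{N,I}(S_{N,I})\Big\|_2^2\le\big(C(L/d)^{1/q}\big)^ne^{CL\sqrt{L/d}}+CH^2e^{-L}.
$$

*Proof.* Let $\nu_N$ be the law of $U_1+\|N\|G$. Take the Hoeffding decomposition $f_N=\sum_If_{N,I}$ with respect to $\nu_N^{\otimes d}$, see [11]. Explicitly,

$$
f_{N,I}=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}E_{I'}f_N,
$$

where $E_{I'}$ integrates out the coordinates outside $I'$. The components are orthogonal, axial, and bounded by $2^{|I|}$. Assign each component with $|I|\le n$ to a fixed superset of size $n$, and define the $g_{N,I}$ as the resulting sums.

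The remainder $h_N=\sum_{|I|>n}f_{N,I}$ is bounded by $2H$ and has norm at most $1$ in $L^2(\nu_N^{\otimes d})$. With an independent copy $N'$, the quantity to be estimated equals

$$
\mathbb E_{N,N'}\,\mathbb E_{U,Z}\big[h_N(S_N)h_{N'}(S_{N'})\big]. \tag{7}
$$

By Gaussian tail bounds, outside an event of probability $Ce^{-L}$ we have

$$
\|N\|^2,\|N'\|^2\ge d/2,\qquad \max_j\max\{N_j^2,N_j'^2\}\le4L,\qquad|\langle N,N'\rangle|\le\sqrt{2L}\,\|N\|.
$$

The exceptional event contributes at most $CH^2e^{-L}$ to (7). Fix a pair outside it and define the bilinear form

$$
Q(g,g')=\mathbb E_{U,Z}\big[g(S_{N,1})g'(S_{N',1})\big].
$$

Let $g,g'$ be bounded, with mean zero and norm one in $L^2(\nu_N)$ and $L^2(\nu_{N'})$, respectively. Apply Lemma A.1 conditionally on $U_1$, with $z_j=N_j/\|N\|$ and $\beta=8L/d$. This and its counterpart for $N'$ give

$$
|Q(g,1)|+|Q(1,g')|\le CL/d.
$$

Apply it again with $z_j=(N_j/\|N\|,N'_j/\|N'\|)$ and $\beta=2\sqrt{L/d}$. Cauchy–Schwarz in $U_1$ then gives

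$$
|Q(g,g')|\le\big|\mathbb E[\mu(U_1)\tilde\mu(U_1)]\big|+C\sqrt{L/d},
$$

where $\mu(u)=\mathbb Eg(u+\|N\|G)$ and $\tilde\mu(u)=\mathbb Eg'(u+\|N'\|G)$. We have $\mathbb E\mu(U_1)=0$ and $\frac{d\mu}{du}=\mathbb E[g(u+\|N\|G)G]/\|N\|$. The Poincaré inequality on $[-\kappa,\kappa]$ therefore gives $\mathbb E\mu(U_1)^2\le2\kappa^2/d$, and likewise for $\tilde\mu$. By (4),

$$
|Q(g,g')|\le\delta:=C(L/d)^{1/q}.
$$

We may assume $\sqrt{L/d}\le\delta\le1/2$. These estimates extend $Q$ to a bounded form on $L^2(\nu_N)\times L^2(\nu_{N'})$.

On either space, let $D$ fix constants and multiply mean-zero functions by $(2\delta)^{-1/2}$. The norm of the form $Q(D\cdot,D\cdot)$ is at most

$$
\left\|\begin{pmatrix}1&y\\y&1/2\end{pmatrix}\right\|_{\rm op}\le1+2y^2,\qquad y^2=\frac{C(L/d)^2}{\delta}\le C(L/d)^{3/2}.
$$

The rows of $(U,Z)$ are independent, so the inner expectation in (7) is $Q^{\otimes d}(h_N,h_{N'})$. This identity is immediate for product functions and extends by a monotone class argument. Moreover, $(D^{-1})^{\otimes d}h_N$ has norm at most $(2\delta)^{n/2}$, and the same holds for $h_{N'}$. The inner expectation is therefore at most

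$$
(2\delta)^n(1+2y^2)^d\le(2\delta)^ne^{CL\sqrt{L/d}}. \qquad ∎
$$

The functions $g_{N,I}$ can still be arbitrarily rough. We now remove their high frequencies.

**Lemma A.3 (Reduction to Low Frequencies).** *Let $|I|=n\ge1$ and $L\ge n$. There is a radius $R\le C\sqrt{L/d}\,e^{CL/d}$, depending only on $L$ and $d$, with the following property. For every axial family $g_N:\mathbb R^I\to[-1,1]$ there is an axial family of complex functions with $|c_N|\le e^{CL}$ such that, for $\xi$ uniform on $B_R\subset\mathbb R^I$,*

$$
\big\|\mathbb E_Ng_N(S_{N,I})-\mathbb E_{N,\xi}\big[c_N(\xi)e^{i\langle\xi,S_N\rangle}\big]\big\|_2^2\le Ce^{-L}.
$$

*Proof.* **Localization.** The first bound in (6) implies $\mathbb E_Z\exp(\|(ZN)_I\|^2/(4\|N\|^2))\le2^{n/2}$. Hence, outside an event of probability $2e^{-L}$, we have $\|(ZN)_I\|^2\le8L\|N\|^2$ and $\|N\|^2\le4(d+L)$. Together with (4), this gives

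$$
\|S_{N,I}\|\le r:=C\sqrt{Ld}\,e^{L/d}.
$$

At a squared error of at most $2e^{-L}$, we may thus assume that $g_N$ vanishes outside $B_r$.

**Filtering.** Let $\chi=1_{B_{2R/3}}*1_{B_{R/3}}/\operatorname{vol}(B_{R/3})$. This function takes values in $[0,1]$, equals $1$ on $B_{R/3}$, and vanishes outside $B_R$. By Cauchy–Schwarz and Plancherel, its inverse Fourier transform has $L^1$ norm at most $2^{n/2}$. With $\hat g(\xi)=\int g(y)e^{-i\langle\xi,y\rangle}dy$, put

$$
c_N=(2\pi)^{-n}\operatorname{vol}(B_R)\,\chi\,\hat g_N,\qquad h_N(y)=g_N(y)-\mathbb E_\xi\big[c_N(\xi)e^{i\langle\xi,y\rangle}\big].
$$

Then $|h_N|^2\le4e^L$ and $\int|h_N|^2\le\operatorname{vol}(B_r)$, and $\hat h_N$ vanishes on $B_{R/3}$.

**Splitting the columns.** Split $N=(N^{(1)},N^{(2)})$ into blocks of lengths $d_1=\lceil d/2\rceil$ and $d_2=\lfloor d/2\rfloor$. Split the rows of $Z$ indexed by $I$ accordingly. Then

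$$
S_{N,I}=Z^{(1)}N^{(1)}+V,\qquad V=U_I+Z^{(2)}N^{(2)}.
$$

Given $N^{(2)}$, the coordinates of $V$ are independent and log-concave with variance $\sigma^2=\kappa^2/3+\|N^{(2)}\|^2$. A log-concave density on $\mathbb R$ with variance $\sigma^2$ is bounded by $1/\sigma$ [17, Lemma 5.5]. Thus $V$ has density at most $\sigma^{-n}$.

Outside an event of probability $e^{-2L}$, we have $\sigma^2\ge cd\,e^{-12L/d}$. For $d=1$ this follows from (4). For $d\ge2$ it follows from $d_2\ge d/3$ and $\mathbb P[\|N^{(2)}\|^2\le yd_2]\le(ey)^{d_2/2}$.

Apply Jensen's inequality in $N^{(2)}$ to $\|\mathbb E_Nh_N(S_{N,I})\|_2^2$. The exceptional event contributes at most $4e^{-L}$. For every other value of $N^{(2)}$, the density bound and Plancherel's theorem give the upper bound

$$
(2\pi\sigma)^{-n}\int\mathbb E_{Z^{(1)}}\Big|\mathbb E_{N^{(1)}}\big[\hat h_N(\xi)e^{i\langle\xi,Z^{(1)}N^{(1)}\rangle}\big]\Big|^2d\xi. \tag{8}
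$$

Expand the square using an independent copy $\tilde N^{(1)}$. By (6),

$$
\big|\mathbb E_{Z^{(1)}}e^{i\langle\xi,Z^{(1)}(N^{(1)}-\tilde N^{(1)})\rangle}\big|\le\prod_{j\le d_1}\big(1+\|\xi\|^2(N_j-\tilde N_j)^2\big)^{-1/2}.
$$

The expectation of one factor over $\tilde N_j$ is largest at $N_j=0$, by symmetry and unimodality. There it equals $k(\|\xi\|)$, where $k(u)=\mathbb E(1+u^2G^2)^{-1/2}$. The quotient $-\log k(u)/\log(1+u^2)$ is positive and continuous, and it tends to $1/2$ at both $0$ and $\infty$. Hence $k(u)\le(1+u^2)^{-c}$.

Using $2|yy'|\le|y|^2+|y'|^2$, we bound the integrand in (8) by $(1+\|\xi\|^2)^{-cd}\,\mathbb E_{N^{(1)}}|\hat h_N(\xi)|^2$. Since $\operatorname{vol}(B_r)\le(Cr/\sqrt n)^n$ and $n\le\min\{L,d\}$, expression (8) is at most

$$
\big(C\sqrt{L/n}\,e^{7L/d}\big)^n(1+R^2/9)^{-cd}\le e^{CL}(1+R^2/9)^{-cd}.
$$

Choose $1+R^2/9=e^{C'L/d}$ with $C'$ large. The last bound is then at most $e^{-L}$, and $R$ has the asserted size. Finally,

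$$
|c_N|\le\operatorname{vol}(B_R)\operatorname{vol}(B_r)\le\big(C(L/n)e^{CL/d}\big)^n\le e^{CL}. \qquad ∎
$$

We now combine the two reductions. Let $\ell\ge\max\{1,\log d\}$, and let $C_0$ be a sufficiently large constant. We call $d\ge C_0\ell$ the *high-dimensional case*. In that case, put

$$
\omega=\log(d/\ell),\qquad n=\lceil(q+\eta)\ell/\omega\rceil.
$$

Otherwise put $n=d$. In both cases $n\le C\ell$. All constants occurring in the high-dimensional case below are independent of $C_0$.

**Theorem A.4 (Fourier Representation).** *There is $R\le C\sqrt{\ell/d}\,e^{C\ell/d}$, independent of $\varphi$ and $t$, with the following property. Let $I$ be a uniformly chosen $n$-element subset of $\{1,\dots,d\}$, and let $\xi$ be uniform on $B_R\subset\mathbb R^I$. Then some axial family with $|c_N|\le e^{C\ell}$ satisfies*

$$
\big\|\bar u(\Gamma,X,t)-\mathbb E_{I,\xi,N}\big[c_N(I,\xi)e^{i\langle\xi,S_N\rangle}\big]\big\|_2^2\le Ce^{-\ell}.
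$$

*Proof.* If $d<C_0\ell$, apply Lemma A.3 directly to (5), with $L=\max\{d,\ell\}$.

In the high-dimensional case, $\log C_0\le\omega\le\log d\le\ell$. Hence $\ell/\omega\le n\le(q+2)\ell/\omega$ and $d/n\le\omega e^\omega$. For large $C_0$, this gives

$$
\binom dn\le H\le(2ed/n)^n\le d\,e^{(q+2\eta)\ell}\le e^{(q+3)\ell}. \tag{9}
$$

Apply Lemma A.2 with $L=(2q+7)\ell$. Its second error term is at most $Ce^{-\ell}$. For large $C_0$, the logarithm of its first error term is at most

$$
n(C-\omega/q)+C\ell e^{-\omega/2}\le-(1+\eta/q)\ell+C\ell/\omega+C\ell e^{-\omega/2}\le-\ell.
$$

Now apply Lemma A.3 to each $g_{N,I}/H$, with $L=(4q+13)\ell$. The resulting squared error is at most $CH^4e^{-L}\le Ce^{-\ell}$. Writing the sum over $I$ as an expectation gives coefficients bounded by $H^2e^{CL}\le e^{C\ell}$. ∎

Sampling from this representation would already give networks of polynomial size. To reach the optimal exponent, we use cubature instead.

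**Theorem A.5 (Sparse Representation).** *Up to squared error $Ce^{-\ell}$, the function $\bar u(\Gamma,X,t)$ is a linear combination of functions*

$$
\psi=\cos\big(\vartheta+\langle\xi,U+r_1Z\mathbf e\rangle\big)\cos\big(r_2\|PZ^*\xi\|\big), \tag{10}
$$

*where $\mathbf e=\mathbf 1/\sqrt d$ and $P=I_d-\mathbf e\mathbf e^*$. All coefficients and parameters are bounded by $e^{C\ell}$. The number of terms is at most $Cd\,e^{(q+4\eta)\ell}$ in the high-dimensional case, and at most $e^{C\ell}$ otherwise.*

*Proof.* Fix a unit vector $\mathbf e'\perp\mathbf e$, taking $\mathbf e'=0$ if $d=1$. Both $c_N$ and the law of $N$ are invariant under orthogonal maps that fix $\mathbf e$. Given $y\in\mathbb R^d$, map $Py$ to $\pm\|Py\|\mathbf e'$ and average over the two signs. This gives

$$
\mathbb E_N\big[c_Ne^{i\langle y,N\rangle}\big]=\mathbb E_N\big[c_Ne^{i\langle N,\mathbf e\rangle\langle y,\mathbf e\rangle}\cos(\langle N,\mathbf e'\rangle\|Py\|)\big].
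$$

Take $y=Z^*\xi$. The real part of the approximation in Theorem A.4 becomes $\int\psi\,d\mathfrak m$. Here $\mathfrak m$ is a positive measure on the parameters $(I,\xi,\vartheta,r_1,r_2)$, with $\vartheta\in[0,2\pi]$ and total mass at most $A=e^{C\ell}$. By Gaussian tails, we may restrict it to $|r_1|,|r_2|\le C\sqrt\ell$ at a uniform error of $e^{-\ell}$.

The matrix $Z$ has independent, bounded, centered entries. Thus $\mathbb P[\|Z\|_{\rm op}>C\sqrt{d+L}]\le2e^{-L}$ for all $L>0$ [19, Theorem 4.4.5]. Outside an event of probability $A^{-2}e^{-\ell}$, we therefore have, for all remaining parameters,

$$
|\langle\xi,U+r_1Z\mathbf e\rangle|+|r_2|\,\|PZ^*\xi\|\le R\big(\kappa\sqrt n+C\sqrt{\ell(d+\ell)}\big)\le K_0:=C\ell e^{C\ell/d}.
$$

Separate $\vartheta$ by the addition formula. Replace the other sines and cosines by their Taylor polynomials of degree $K=\lceil e^2K_0+\log A+\ell\rceil$. Outside the exceptional event, this changes $\psi$ by at most $Ce^{-K}$.

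The Taylor polynomial of the cosine is even. For fixed $I$, the result is therefore a combination of $\cos\vartheta$ and $\sin\vartheta$ whose coefficients are polynomials of degree at most $2K$ in $\xi$ and at most $K$ in each of $r_1,r_2$. Together with the constants, such functions of the parameters span a space that does not depend on $(U,Z)$ and has dimension at most

$$
3(K+1)^2\binom{2K+n}{n}.
$$

By Tchakaloff's theorem [1], a positive measure with at most this many atoms in the parameter set integrates the whole space exactly as $\mathfrak m$ does. Make this replacement for each $I$. The total mass is preserved. Hence $\int\psi\,d\mathfrak m$ changes by at most $CAe^{-K}\le Ce^{-\ell}$ outside the exceptional event, and by at most $2A$ on it. The squared error is at most $Ce^{-\ell}$.

It remains to count the atoms. In the high-dimensional case, $K\le C\ell$, so $(K+1)^2\le Ce^{\eta\ell}$. For large $C_0$ we also have

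$$
\binom{2K+n}n\le\big(e(1+2K/n)\big)^n\le(C\omega)^{(q+2)\ell/\omega}\le e^{\eta\ell}.
$$

The asserted count follows from (9). In the other case, $n=d<C_0\ell$ and $1+2K/d\le e^{C\ell/d}$, so the count is at most $e^{C\ell}$. ∎

### A.2 Approximation and Generalization

*Proof of Theorem 1.* **Time dependence.** The formula

$$
\bar u(\gamma,x,t)=(2\pi t)^{-d/2}\int\varphi(x+\gamma y)e^{-\|y\|^2/(2t)}dy
$$

defines a holomorphic function on $\operatorname{Re}t>0$, bounded by $(|t|/\operatorname{Re}t)^{d/2}$. In particular,

$$
|\bar u(\gamma,x,t)|\le2\qquad\text{if}\quad\operatorname{Re}t\ge t_d/2,\quad|\operatorname{Im}t|\le t_d/(2\sqrt d). \tag{11}
$$

This region contains the Bernstein ellipse of $[t_d,T]$ with parameter $\varrho=1+cd^{-2}$. Interpolation at Chebyshev points $\tau_0,\dots,\tau_m$ therefore has uniform error at most $8\varrho^{-m}/(\varrho-1)$ [18, Theorem 8.2]. This is below $\sqrt\varepsilon/10$ for some $m\le Cd^2\log(d/\varepsilon)$. By discrete orthogonality, the interpolant is

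$$
\sum_{j,k=0}^m\beta_{jk}\,T_j(\tilde t)\,\bar u(\gamma,x,\tau_k),\qquad|\beta_{jk}|\le2,
$$

where the $T_j$ are Chebyshev polynomials and $\tilde t\in[-1,1]$ is the rescaled time.

Apply Theorem A.5 at each node, with $e^\ell=Cdm^4/\varepsilon$. This adds an $L^2$ error of at most $\sqrt\varepsilon/10$. We obtain a sum of terms

$$
\beta\,T_j(\tilde t)\cos\big(\mathcal A(\gamma,x)\big)\cos\|\mathcal B(\gamma)\|. \tag{12}
$$

Here $\mathcal A$ and $\mathcal B$ are affine maps into $\mathbb R$ and $\mathbb R^d$. Their coefficients, the numbers $\beta$, and the number of terms are polynomially bounded.

Suppose $\varepsilon\ge e^{-d/C_1}$. Then $\ell\le C\log(2d)+Cd/C_1$. For large $C_1$, either $d\ge C_0\ell$, or both $d$ and $\ell$ are bounded by a constant. In both cases the number of terms is at most $Cd^C\varepsilon^{-q-5\eta}$. Running the argument with $\eta/5$ gives the required count.

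**Network emulation.** Multiplication on $[-1,1]^2$ can be approximated within $\delta$ by a ReLU network with $O(\log(1/\delta))$ layers, bounded width, and bounded parameters [21, 12].

For $\|y\|\le B\le2^k$, the identity $\cos\|y\|=T_{2^k}(\cos(2^{-k}\|y\|))$ and the bound $|T_{2^k}'|\le4^k$ give

$$
\Big|\cos\|y\|-T_{2^k}\big(1-\tfrac12\|2^{-k}y\|^2\big)\Big|\le4^{-k}B^4.
$$

The polynomial $T_{2^k}$ is the $k$-fold iterate of $u\mapsto2u^2-1$. We use this for both cosines in (12), with $k=\lceil C\log(d/\varepsilon)\rceil$ large enough that $2^{-k}\mathcal A$ and $2^{-k}\mathcal B$ also have coefficients bounded by $1$. The factor $T_j$ is computed in $O(\log(m+1))$ rounds from

$$
T_{2i}=2T_i^2-1,\qquad T_{2i+1}=2T_iT_{i+1}-T_1.
$$

Apart from $\beta$, the term (12) thus requires $O(\log(d/\varepsilon))$ rounds of $O(d)$ parallel multiplications. Clip the intermediate values to $[-1,1]$. Summing the initial squares amplifies errors by at most $d$, and each later round amplifies them by at most a constant. So $\delta=(\varepsilon/d)^C$ achieves any prescribed inverse-polynomial accuracy. Multiplication by $\beta$ takes $O(\log(d/\varepsilon))$ further layers with weights bounded by $2$.

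Consequently, networks of depth $O(\log^2(d/\varepsilon))$ and width $O(d)$ approximate the terms (12) with total uniform error at most $\sqrt\varepsilon/10$. Pad them with identity layers and zero networks. Clipping their sum cannot increase the error, so $\mathcal E(\Phi^*)\le9\varepsilon/100\le\varepsilon/8$. ∎

*Proof of Theorem 2.* We recall the standard fast-rate argument for the square loss. Let $\mathcal H$ be a class of $[-1,1]$-valued functions with a uniform $\delta$-net of size $\mathsf N$. The variable

$$
(\Phi(\Lambda)-Y)^2-(\bar u(\Lambda)-Y)^2
$$

is bounded by $4$, has mean $\mathcal E(\Phi)$, and has second moment at most $16\mathcal E(\Phi)$. Let $\hat{\mathcal E}(\Phi)$ be its empirical mean. Both $\mathcal E$ and $\hat{\mathcal E}$ are $4$-Lipschitz in the uniform norm. Bernstein's inequality and a union bound show that, with probability at least $1-\rho$,

$$
|\hat{\mathcal E}(\Phi)-\mathcal E(\Phi)|\le\tfrac12\mathcal E(\Phi)+C\big(\delta+s^{-1}\log(\mathsf N/\rho)\big)\qquad\text{for all }\Phi\in\mathcal H.
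$$

Since $\hat{\mathcal E}(\hat\Phi)\le\hat{\mathcal E}(\Phi^*)$, it follows that

$$
\mathcal E(\hat\Phi)\le3\mathcal E(\Phi^*)+C\big(\delta+s^{-1}\log(\mathsf N/\rho)\big). \tag{13}
$$

Consider ReLU networks on a fixed cube with $\mathsf P$ bounded parameters, $\mathsf L$ layers, and layer sizes at most $\mathsf W$. By [4, Proposition 2.8], the logarithm of their uniform $\delta$-covering number is at most

$$
C\mathsf P\big(\mathsf L\log(C\mathsf W)+\log(1/\delta)\big). \tag{14}
$$

Apply this to each of the $J$ summands, with radius $c\varepsilon/J$ and $\mathsf P\le Cd^3\log^2(d/\varepsilon)$. We obtain a $c\varepsilon$-net of $\mathcal H_{\varepsilon,d}$ with $\log\mathsf N\le CJd^3\log^5(d/\varepsilon)$. The claim follows from (13) and Theorem 1. ∎

### A.3 Optimality

*Proof of Theorem 3.* Fix an even integer $n$ and let $d$ be large. In this proof, constants may also depend on $n$.

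**Orthogonal solution maps.** Put $r=d^{(1-\alpha)/2}$. For each of the $K=\binom{\lfloor d/2\rfloor}n$ subsets $I\subseteq\{1,\dots,\lfloor d/2\rfloor\}$ of size $n$, define

$$
\varphi_I(y)=\prod_{i\in I}\sin\big((y_{2i}-y_{2i-1})/r\big).
$$

Let $\bar u_I$ be its solution map. Swapping rows $2i-1$ and $2i$ of $(\Gamma,X)$ preserves their law, and it changes the sign of $\bar u_I$ exactly when $i\in I$. The $\bar u_I$ are therefore orthogonal. By symmetry they have a common squared norm $V$. We claim that

$$
V\ge d^{-n/q-1}. \tag{15}
$$

Let $N'$ be an independent copy of $N$. Independence of the rows and the product formula for sines give $\mathbb E\bar u_I(\Gamma,X,t)^2=\mathbb E\Delta^n$, where

$$
2\Delta=\chi(N-N')-\operatorname{sinc}^2\!\Big(\frac{w-v}r\Big)\chi(N+N'),\qquad 
\chi(y)=\prod_{j=1}^d\operatorname{sinc}^2\!\Big(\frac{(b-a)\sqrt t\,y_j}{2r}\Big),
$$

and $\operatorname{sinc}u=\sin(u)/u$.

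For $t\in[t_0d^{-\alpha},Td^{-\alpha}]$, the ratio $\sqrt t/r$ is of order $d^{-1/2}$. By Taylor expansion, each factor of $\chi(N-N')$ has mean $1-O(1/d)$ and variance at least $c/d^2$. The product therefore has mean at least $c$ and variance at least $c/d$. Since $N-N'$ and $N+N'$ are independent and identically distributed, we get $\mathbb E\Delta\ge cr^{-2}$ and $\operatorname{Var}\Delta\ge c/d$. Thus

$$
\mathbb E\Delta^n\ge(\mathbb E\Delta^2)^{n/2}\ge cd^{-n/q}.
$$

These times have probability at least $cd^{-\alpha}$, which proves (15) for large $d$.

**Packing.** Choose signs $\sigma\in\{\pm1\}^K$ uniformly. The multilinear polynomial $\sum_I\sigma_I\prod_{i\in I}y_i$ attains its maximal modulus on $[-1,1]^{\lfloor d/2\rfloor}$ at a vertex. By Hoeffding's inequality and a union bound over the vertices, at least half of all sign vectors satisfy

$$
\Big\|\sum_I\sigma_I\varphi_I\Big\|_\infty\le\sqrt{2Kd}.
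$$

A Hamming ball of radius $K/4$ contains at most a fraction $e^{-K/8}$ of all sign vectors. We can therefore select at least $\frac12e^{K/8}$ of the vectors above with pairwise Hamming distances at least $K/4$. For these, put

$$
\varepsilon=d^{-n/q-3},\qquad\varphi_\sigma=\sqrt{\frac{16\varepsilon}{KV}}\sum_I\sigma_I\varphi_I.
$$

By (15), $|\varphi_\sigma|\le\sqrt{32/d}\le1$. The associated solution maps have $L^2$ norm $4\sqrt\varepsilon$ and pairwise distances at least $4\sqrt\varepsilon$.

**Binary labels.** Each $\varphi_\sigma$ is a weak-* limit in $L^\infty(\mathbb R^d)$ of a sequence of $\{\pm1\}$-valued functions. Since $\Gamma$ is almost surely invertible, their solution maps converge almost everywhere, and hence in $L^2$. We may thus replace each $\varphi_\sigma$ by a $\{\pm1\}$-valued function, so that the solution maps $\bar u_\sigma$ have norms at most $5\sqrt\varepsilon$ and pairwise distances greater than $2\sqrt\varepsilon$.

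Now $\mathbb P[Y=1\mid\Lambda]=(1+\bar u_\sigma(\Lambda))/2$. The Kullback–Leibler divergence of one sample from a sample with an independent fair label is at most $\mathbb E\bar u_\sigma(\Lambda)^2\le25\varepsilon$. An estimate with error at most $\varepsilon$ identifies $\sigma$. Fano's inequality therefore gives

$$
25s\varepsilon+\log2\ge\tfrac12\log\big(\tfrac12e^{K/8}\big).
$$

Hence

$$
s\ge cd^n/\varepsilon=c\,d^{-3q}\varepsilon^{-q-1}.
$$

For large $d$, our $\varepsilon$ exceeds $e^{-d/C}$. If $p<q+1$, choosing $n$ large and then letting $d\to\infty$ contradicts $s\le Cd^C\varepsilon^{-p}$.

**The two remaining cases.** In case 1, the time interval contains $[t_0d^{-\alpha},Td^{-\alpha}]$ for every $\alpha<1$. The argument then applies with arbitrarily large $q$. In case 2, take $r=1$. Then $\bar u_I(\gamma,x,t)=e^{-nt\gamma^2}\varphi_I(x)$, so $V\ge c$. Thus (15), and with it the rest of the proof, holds for every $q$. ∎

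### A.4 Optimization

Passing from a Fourier representation to random ReLU features is the approach of [13]. Comparing the iterates with a fixed output layer while the hidden weights barely move is a standard argument for wide networks, see [6]. The new input is Theorem A.4.

*Proof of Theorem 4.* **Initialization.** By (11) and Cauchy's estimate, $\bar u$ is $Cd^2$-Lipschitz in $t$. Interpolate it piecewise linearly on a uniform time grid $(\tau_k)$, and truncate the cosine series of each hat function. With polynomially many nodes and frequencies, we obtain an approximation

$$
\sum_{j,k}\beta_{jk}\,e^{i\pi jt/(T-t_d)}\,\bar u(\gamma,x,\tau_k),\qquad|\beta_{jk}|\le1,
$$

with $L^2$ error at most $\sqrt\varepsilon/10$. Insert Theorem A.4 with $\ell=C\log(d/\varepsilon)$, at a further error of $\sqrt\varepsilon/10$. The result has the form $\mathbb E[\tilde c\,e^{i\langle W,\lambda\rangle}]$ with

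$$
W=\Big(\frac{\xi N^*}{\varsigma},\ \frac{\xi}{\varsigma\sqrt{\tau_k}},\ \frac{\pi j}{T-t_d}\Big).
$$

Here $(j,k)$ is uniform and $(I,\xi,N)$ is as in Theorem A.4. The law of $W$ does not depend on $\varphi$, and $|\tilde c|$ and $\mathbb E\|W\|$ are polynomially bounded.

By Markov's inequality, we may set $\tilde c=0$ whenever $\|W\|$ exceeds a polynomial threshold, at a further error of $\sqrt\varepsilon/10$. For the remaining $W$ we have $|\langle W,\lambda\rangle|\le B$ on the domain, with $B$ polynomially bounded. Let $\chi$ be a translate of a fixed smooth step function, vanishing below $-B-1$ and equal to $1$ above $-B$. Taylor's formula gives

$$
e^{iu}=\int_{-B-1}^B\big(\chi(y)e^{iy}\big)''\,(u-y)_+\,dy,\qquad|u|\le B.
$$

Draw $y$ uniformly from $[-B-1,B]$ and put $\mathbf w=(W,-y)/\|(W,-y)\|$. This defines the initial law. Taking real parts, we find a real random variable $\mathbf c$ and a polynomially bounded $A\ge1$, with $A$ independent of $\varphi$, such that

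$$
|\mathbf c|\le A,\qquad\mathcal E\big(\mathbb E[\mathbf c\,\langle\mathbf w,z(\cdot)\rangle_+]\big)\le\varepsilon/8. \tag{16}
$$

**Training.** Take $s=\lceil A^2/h^2\rceil$ and $m=s^3$. Let $\mathbf a^k$ and $\mathbf w_j^k$ be the parameters before step $k$, and define

$$
F_k=\big(m^{-1/2}\langle\mathbf w_j^k,z(\Lambda_k)\rangle_+\big)_{j\le m},\qquad r_k=\Psi_k(\Lambda_k)-Y_k.
$$

Then $\mathbf a^{k+1}=\mathbf a^k-hr_kF_k$. As long as all $\|\mathbf w_j^k\|\le2$, we have $\|F_k\|\le2$. For any $\mathbf a^*\in\mathbb R^m$, expand $\|\mathbf a^{k+1}-\mathbf a^*\|^2$ and sum over these steps. This gives

$$
(1-4h)\sum_kr_k^2\le\sum_k\big(\langle\mathbf a^*,F_k\rangle-Y_k\big)^2+\|\mathbf a^*\|^2/h. \tag{17}
$$

With $\mathbf a^*=0$ we get $\sum_kr_k^2\le2s$, and hence $\sum_k|r_k|\le\sqrt2s$. The update rules now imply

$$
|\mathbf a_j^{k+1}|\le\frac{2\sqrt2hs}{\sqrt m},\qquad\|\mathbf w_j^{k+1}-\mathbf w_j^1\|\le\frac{4h^2s^2}m\le\frac1s.
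$$

By induction, these bounds and (17) hold for all $s$ steps.

Realize the initial weights as part of i.i.d. copies $(\mathbf c_j,\mathbf w_j^1)$ of the pair in (16), independent of the data. Put $\mathbf a_j^*=\mathbf c_j/\sqrt m$, so that $\|\mathbf a^*\|\le A$. Let $\Psi_k^*$ be the network with parameters $\mathbf a^*$ and $(\mathbf w_j^k)_j$. Then

$$
\mathbb E\,\mathcal E(\Psi_1^*)\le\varepsilon/8+A^2/m,\qquad\|\Psi_k^*-\Psi_1^*\|_\infty\le A/s.
$$

Both $\Psi_k$ and $\Psi_k^*$ are independent of the $k$-th sample, and $\mathbb E(Y-\bar u(\Lambda))^2\le1$. Taking expectations in (17) and dividing by $s$ therefore gives

$$
(1-4h)\,\mathbb E\,\mathcal E(\hat\Psi)\le\frac\varepsilon4+\frac{2A^2}m+\frac{2A^2}{s^2}+4h+\frac{A^2}{hs}\le\frac\varepsilon4+6h.
$$

Since $h=\varepsilon/40$, the claim follows. ∎

### A.5 The Gaussian Initial Condition

*Proof of Theorem 5.* Put $\theta=\sup_{y\in\mathbb R}\mathbb Ee^{-2(X_1+y)^2}<1$. Conditioning on everything except $X$ gives

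$$
\mathcal E(0)\le\mathbb EY^2\le\theta^d.
$$

If $\theta^d\le\varepsilon/8$, use the architecture with one hidden neuron and take $\Phi^*=0$. By (14), it has a $c\varepsilon$-net with $\log\mathsf N\le Cd\log(d/\varepsilon)$.

Otherwise $d\le C\log(1/\varepsilon)$. By [3, Theorem A.4], a ReLU network with $\operatorname{polylog}(d/\varepsilon)$ layers, $O(d)$ neurons per layer, and bounded parameters approximates $\bar u$ uniformly within $\sqrt{\varepsilon/8}$. For its architecture, (14) gives $\log\mathsf N\le\operatorname{polylog}(1/\varepsilon)$. In both cases, (13) proves the sample bound.

For SGD, observe that

$$
\bar u(\gamma,x,t)=(1+2t\gamma^2)^{-d/2}e^{-\|x\|^2/(1+2t\gamma^2)}=\mathbb E\,e^{i\langle\xi,x+\sqrt t\,\gamma N\rangle},\qquad\xi\sim\mathcal N(0,2I_d).
$$

The first expression shows that $\bar u$ is $Cd$-Lipschitz in $t$ on $[0,T]$. The second replaces Theorem A.4. The proof of Theorem 4 then applies with $W=(\sqrt{\tau_k}\,\langle\xi,N\rangle,\ \xi,\ \pi j/T)$. ∎
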